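# Exponential inequalities and the exact order of strong approximation for sums of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a criterion for the partial sums of independent centered random variables, bounded by $\delta$, to stay within distance $O(\delta)$ of a Gaussian walk with the same variances. The criterion is a two-sided form of the third order exponential inequality of Rio (2015), together with a negligibility condition of Feller's type. It is always sufficient. It is necessary when every summand is bounded on the right by its standard deviation, and in general it is necessary for approximating both the walk and the Rademacher walk with the same variances. The estimates are non-asymptotic, with absolute constants. They characterize almost sure invariance principles and show that Bennett's two-point laws are extremal, up to constants, for strong approximation.

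**Keywords:** Strong approximation; Sakhanenko's inequality; Bennett's inequality; Weighted sums.
**AMS MSC 2010:** 60F17; 60F15; 60E15.

## 1 Introduction and previous results

This paper deals with the distance between a Gaussian walk and a walk with non-identically distributed steps. Let $X_1,\dots,X_n$ be independent bounded random variables with
$$\mathbb E X_k=0\quad\text{and}\quad \sigma_k^2:=\operatorname{Var}X_k>0, \tag{1.1}$$
and let $Y_1,\dots,Y_n$ be independent, with laws $N(0,\sigma_k^2)$. Set $V=\sum_k\sigma_k^2$, $\|x\|=\max_k|x_1+\dots+x_k|$ and
$$\pi(\delta)=\min\mathbb P(\|X-Y\|>\delta)=\sup_A\big(\mathbb P(X\in A)-\mathbb P(Y\in A^\delta)\big). \tag{1.2}$$
The minimum is over all couplings, $A$ runs over the closed sets, and $A^\delta$ is the closed $\delta$-neighborhood of $A$. The second equality is due to Strassen (1965). The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

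We first recall what is known. For a fixed common law, Komlós, Major and Tusnády (1975, 1976) obtained an error of order $\log n$, which is optimal by Bártfai (1966). Sakhanenko (1984) proved that, if $\mathbb E(|X_k|^3e^{|X_k|/\tau})\le\tau\sigma_k^2$ for every $k$, then
$$\pi(\delta)\le(1+\sqrt V/\tau)\exp(-c\delta/\tau). \tag{1.3}$$
He also proved (see Sakhanenko (1985), or Lemma 1 in Csörgő, Szyszkowicz and Wang (2007)) that
$$\pi(\delta)\le(Cp/\delta)^p\sum_k\mathbb E|X_k|^p\quad\text{for any }p>2. \tag{1.4}$$
More general moments are treated in Sakhanenko (2006, 2011). Zaitsev (2002) gives bounds of the type (1.3) for blocks of comparable variances whose log-Laplace transforms are analytic, and suitably bounded, in the disc of radius $1/\tau$. Waudby-Smith, Larsson and Ramdas (2025) show that Sakhanenko's condition is necessary for the rate $\log n$ to hold uniformly over a class of i.i.d. laws.

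These results do not give the order of the error for a given sequence. For $0<v\le1$, let $\mu_v$ be the law of Bennett (1962), with masses $v/(1+v)$ at $1$ and $1/(1+v)$ at $-v$. If $X_k=c_k\xi_k$, where $\xi_k$ has law $\mu_{v_k}$, then the parameter $\tau$ in (1.3) is of the order of the largest weight $c_k$. Bernstein's inequality has the same defect. Rio (2015) removed it by means of the bound
$$\ell_v(t):=\log\frac{ve^t+e^{-vt}}{1+v}\le v\frac{t^2}2+\gamma(v)\frac{t^3}6\qquad(t>0), \tag{1.5}$$
and showed that the best $\gamma(v)$ is of order $|\log v|^{-2}$ for $v\le1/25$. This order is a real-variable phenomenon, since $\ell_v$ has singularities at a distance of order $|\log v|$ from the origin.

We will show that inequalities of the type (1.5), on the real line only, govern the strong approximation. The results are stated in Section 2. Section 3 contains the lower bound on $\pi$. The upper bound is proved in Section 4 for short intervals and in Section 5 for long intervals. In Section 6 we compute the error in two examples, and in the second one it is of order $1+\gamma(v)\log V$.

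## 2 The main inequalities

An interval is a set of consecutive indices. For a set $I$ of indices, let $S_I=\sum_{k\in I}X_k$, $V_I=\sum_{k\in I}\sigma_k^2$ and
$$g_I(t)=\log\mathbb Ee^{tS_I}-V_I\frac{t^2}2,\qquad f_I(t)=\sum_{k\in I}\Big(\frac{\sigma_k^2t^2}2-\log\cosh(\sigma_kt)\Big).$$
The $k$th term $f_k(t)$ is comparable to $\min(\sigma_k^2t^2,\sigma_k^4t^4)$. We say that an interval $J$ satisfies $\mathrm R(\delta,\tau)$ if
$$|g_I(t)|+f_I(t)\le\delta|t|+\tau V_I|t|^3\quad\text{for all intervals }I\subset J\text{ and all real }|t|\le1/\tau. \tag{2.1}$$
Let $\tau_J(\delta)$ be the least such $\tau$, and set
$$\Sigma(\delta)=\max\sum_J\exp\big(-\delta/\tau_J(\delta)\big), \tag{2.2}$$
the maximum being over all families of disjoint intervals. Let $\pi^\circ$ be the function (1.2) for the steps $\sigma_k\varepsilon_k$, where the $\varepsilon_k$ are independent symmetric signs.

**Theorem 2.1.** *There is an absolute constant $C\ge1$ such that, if $|X_k|\le\delta$ almost surely for every $k$, then*
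$$\max\big(\pi(C\delta),\pi^\circ(C\delta)\big)\le C\,\Sigma(\delta) \tag{2.3}$$
*and*
$$\min\big(1,\Sigma(C\delta)\big)\le C\max\big(\pi(\delta),\pi^\circ(\delta)\big). \tag{2.4}$$
*The term $\pi^\circ(\delta)$ can be omitted from (2.4) if*
$$X_k\le\sigma_k\text{ a.s. for every }k,\quad\text{or}\quad X_k\ge-\sigma_k\text{ a.s. for every }k. \tag{2.5}$$

**Remark 2.1.** Since $\tau_J$ is nonincreasing, $\Sigma(K\delta)\le\Sigma(\delta)^K$ for $K\ge1$. Let $b=\max_k\|X_k\|_\infty$ and $p_0=1/(2C)$. Under (2.5) it follows that, up to absolute factors,
$$\Delta:=\inf\{\delta\ge b:\pi(\delta)\le p_0\}\asymp\inf\{\delta\ge b:\Sigma(\delta)\le1/2\}. \tag{2.6}$$

**Remark 2.2.** The terms $f_I$ and $\pi^\circ$ play the role of Feller's condition in the Lindeberg–Feller theorem. For standard normal steps truncated at $\delta=2\sqrt{\log n}$, $\pi(\delta)$ tends to $0$, while $\pi^\circ(K\delta)$ does not for any fixed $K$. So $\pi^\circ$ cannot be dropped from (2.4) for arbitrary laws, and we do not characterize $\pi$ alone in that generality.

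**Remark 2.3.** If $|X_k|\le c_k$, Taylor's formula gives $|g_k(t)|+f_k(t)\le Cc_k\sigma_k^2|t|^3$ for $c_k|t|\le1$. Hence $\tau_J\le C\max_{k\in J}c_k$, and
$$\pi(C\delta)\le C\sum_k\exp(-\delta/c_k)\quad\text{for any }\delta>0. \tag{2.7}$$

**Corollary 2.2.** *Let $X_k=c_k\xi_k$, with $c_k>0$, $|\xi_k|\le1$ and $\operatorname{Var}\xi_k=v_k$. Let $\bar\pi$ be the function (1.2) when each $\xi_k$ has the law $\mu_{v_k}$. Then $\pi(C\delta)\le C\bar\pi(\delta)$ for any $\delta\ge\max_kc_k$.*

**Proof.** The polynomial of degree two which interpolates $e^{tx}$ at $1$, and doubly at $-v$, lies above $e^{tx}$ on $(-\infty,1]$ if $t>0$ and below it if $t<0$. Applying this argument of Bennett to $\pm\xi_k$, we get $\ell_{v_k}(-|t|)\le\log\mathbb Ee^{t\xi_k}\le\ell_{v_k}(|t|)$. Thus $\Sigma$ is largest for the laws $\mu_{v_k}$. These laws satisfy (2.5), and Theorem 2.1 gives the result. □

**Corollary 2.3.** *Let $(X_k)_{k\ge1}$ be an infinite independent sequence satisfying (1.1) and $|X_k|\le a_k$, where $(a_k)$ is nondecreasing and tends to infinity. Let $\Sigma_j$ be the function (2.2) for the indices $k$ with $2^{j-1}<a_k\le2^j$. The following are equivalent:*

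*(a) There is a coupling with $\sum_{k\le n}(X_k-Y_k)=O(a_n)$ almost surely, and the same is true for the steps $\sigma_k\varepsilon_k$.*

*(b) $\sum_j\Sigma_j(K2^j)<\infty$ for some $K\ge1$.*

*Under (2.5), the second requirement in (a) can be omitted.*

Inequality (2.4) and Corollary 2.3 are proved in Section 3. The main step towards (2.3) is the next proposition, proved in Sections 4 and 5.

**Proposition 2.4.** *For any $K\ge1$ there is a constant $C_K$ with the following property. If $|X_k|\le\delta$ for every $k$, $[1,n]$ satisfies $\mathrm R(\delta,\tau)$, $L=\delta/\tau\ge1$ and $V\le\delta^2e^{KL}$, then $\pi(C_K\delta)\le e^{-KL}$.*

**Proof of (2.3).** We may assume that $\delta=1$ and $\Sigma(1)\le1/e$. Then $L_J=1/\tau_J(1)\ge1$ for every $J$. Cut $[1,n]$ from left to right into intervals $J_1,\dots,J_m$, closing an interval $J$ as soon as $V_J\ge\exp(2L_J)$. The last interval may be incomplete.

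Proposition 2.4 with $K=2$ applies to the last point of $J_i$ and to the rest of $J_i$. Since $L_J$ increases when $J$ shrinks, we get a coupling on $J_i$ with error at most $C$, outside an event of probability $2\exp(-L_{J_i})$. Take these couplings independent, and let $e_i$ be the sum $\sum_{k\in J_i}(X_k-Y_k)$ truncated to $[-C,C]$. Set
$$Y'_k=Y_k+\sigma_k^2e_{i-1}/V_{J_i}\quad\text{for }k\in J_i,\ 1<i<m,$$
and $Y'_k=Y_k$ otherwise. If all the couplings succeed, the errors telescope and $\|X-Y'\|\le2C$.

Given the previous intervals, $Y'$ on $J_i$ is a translate of $Y$ by a vector of Cameron–Martin norm at most $C\exp(-L_{J_i})$. Hence the laws of $Y'$ and $Y$ are within $C\Sigma(1)$ in total variation, which proves the bound on $\pi$. The steps $\sigma_k\varepsilon_k$ satisfy $\mathrm R(2\delta,2\tau)$ whenever (2.1) holds, so the bound on $\pi^\circ$ follows. □

## 3 Lower bound on π

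The following lemma is also used for the upper bound. For $\lambda>0$, set
$$h(x)=\cosh x-1-x^2/2,\qquad H_k=\mathbb Eh(\lambda X_k),\qquad\eta_k=\log(1+H_k)+f_k(\lambda).$$
We call the index $k$ *light* at level $\lambda$ if $H_k\le1$, and *heavy* otherwise.

**Lemma 3.1.** *(a) For every $k$, $\eta_k\le2g_k(\lambda)+2g_k(-\lambda)+Cf_k(\lambda)$.*

*(b) If $k$ is light, then $H_k\le2\eta_k$ and $|g_k(z)-z^3\mathbb EX_k^3/6|\le CH_k|z/\lambda|^4$, both for real $|z|\le\lambda$ and for complex $|z|\le c\lambda$.*

*(c) If $k$ is heavy, then $1+\sigma_k^2\lambda^2+\log\mathbb Ee^{\lambda|X_k|}\le C\eta_k$.*

**Proof.** We may take $\lambda=1$. Let $a=\sigma_k^2$ and let $X_k'$ be an independent copy of $X_k$. Since $h$ is convex,
$$g_k(1)+g_k(-1)=\log\mathbb E\cosh(X_k-X_k')-a\ge\log(1+a+H_k)-a\ge\tfrac12\log(1+H_k)-\min(a,a^2).$$
This gives (a). Let $M(z)=\mathbb Ee^{zX_k}$. We have $\sum_{j\ge4}|x|^j/j!\le Ch(x)$, and in particular $\mathbb EX_k^4\le CH_k$. So, for $H_k\le1$ and $|z|\le1$,
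$$M(z)=1+az^2/2+z^3\mathbb EX_k^3/6+O(H_k|z|^4),\qquad|M(z)-1|\le C\sqrt{H_k}\,|z|^2.$$
Now $|\log M-(M-1)|\le|M-1|^2$ if $M\ge1$ or $|M-1|\le1/2$, whence (b). Finally (c) follows from $\eta_k\ge\log2$, $a\le C(1+f_k(1))$ and $e^{|x|}\le C(1+h(x))$. □

If $|X_k|\le1$ for every $k$, all the indices are light at level $1$. Summing (a), and using (b) at $z=1$ to bound $|\sum_I\mathbb EX_k^3|$, we obtain
$$|g_I(t)|+f_I(t)\le C|t|^3\big(|g_I(1)|+|g_I(-1)|+f_I(1)\big)\quad\text{for }|t|\le1. \tag{3.1}$$

Let $\pi_J$, $\pi_J^\circ$ and $\|\cdot\|_J$ refer to the walk restricted to $J$.

**Lemma 3.2.** *Let $|X_k|\le\delta$ on $J$. Set $\epsilon=\max(\pi_J(2\delta),\pi_J^\circ(2\delta))$, or $\epsilon=\pi_J(2\delta)$ under (2.5). If $\epsilon\le c$, then $\exp(-C\delta/\tau_J(C\delta))\le\epsilon^3$.*

**Proof.** Take $\delta=1$ and $\epsilon=e^{-L}$, with $L$ large. There is a coupling such that $\|X-Y\|_I\le4$ for all intervals $I\subset J$, outside an event of probability $e^{-L}$. In particular $\mathbb P(|Y_k|>5)\le e^{-L}$, so that $\sigma_k^2\le C/L$.

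Let $y=4+2\sqrt{LV_I}$. On any subinterval of $I$, the norm of $X$ exceeds $y$ with probability at most $e^{-L/2}$. Iterating with the strong Markov property, as in Hoffmann-Jørgensen (1974), we get $\mathbb P(|S_I|>j(y+1))\le e^{-jL/2}$ for all integers $j\geq 0$.

Suppose that $1\le|t|\le cL$ and $V_It^2\le cL$. Then $\mathbb Ee^{2tS_I}\le e^{L/2}$, and the same holds for the Gaussian sum. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $1/2$ to either Laplace transform at $t$. Both transforms are at least $1$, so $|g_I(t)|\le4|t|+\log2\le5|t|$. After decreasing the range of $t$ by a constant factor, any $I$ can be cut into at most $1+CV_It^2/L$ such intervals. Thus
$$|g_I(t)|\le C\big(|t|+V_I|t|^3/L\big)\quad\text{for }1\le|t|\le cL. \tag{3.2}$$

The same argument for the steps $\sigma_k\varepsilon_k$ gives (3.2) for $f_I$. If instead $X_k\le\sigma_k$, then Bennett's bound $\mathbb Ee^{tX_k}\le\cosh(\sigma_kt)$, $t>0$, gives $f_I(t)\le-g_I(|t|)$. The other case of (2.5) is symmetric. By (3.1), both bounds extend to $|t|\le1$. So $J$ satisfies $\mathrm R(C,C/L)$, hence $\mathrm R(3C,C/L)$. □

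**Lemma 3.3.** *Consider finitely many disjoint intervals $J$ and positive numbers $\delta_J$. If, for some coupling, $\mathbb P(\|X-Y\|_J\le\delta_J\text{ for all }J)\ge1/2$, then $\sum_J\pi_J(\delta_J)^2\le8$.*

**Proof.** Let $\epsilon_J=\pi_J(\delta_J)$ and $s^2=\sum\epsilon_J^2$. By (1.2), there are closed sets $A_J\subset\mathbb R^J$ such that
$$D=\sum_J\epsilon_J\big(\mathbf 1\{X|_J\in A_J\}-\mathbf 1\{Y|_J\in A_J^{\delta_J}\}\big)$$
has mean at least $s^2/2$. It is a difference of two sums of independent variables, so $\operatorname{Var}D\le s^2$. By Chebyshev's inequality, $1/2\le\mathbb P(D\le0)\le4/s^2$. □

**Proof of (2.4).** Let $\epsilon=\max(\pi(\delta),\pi^\circ(\delta))$, or $\epsilon=\pi(\delta)$ under (2.5). We may assume that $\epsilon$ is small. Let $\epsilon_J\le\epsilon$ be the number in Lemma 3.2. For disjoint intervals, Lemma 3.3 gives $\sum\epsilon_J^3\le16\epsilon$. Hence $\Sigma(C\delta)\le16\epsilon$. □

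**Proof of Corollary 2.3.** Under (b), apply (2.3) independently for each $j$, use the Borel–Cantelli lemma and sum a geometric series. Under (a), for $K$ large, the errors are at most $Ka_n$ for all $n$ with probability close to $1$. Lemmas 3.2 and 3.3, with $\delta=K2^j$ and $\delta_J=2K2^j$ on the $j$th set of indices, give $\sum_j\Sigma_j(CK2^j)\le16$. □

## 4 Upper bound on π: short intervals

We begin the proof of Proposition 2.4. Take $\delta=1$. From (2.1) with $I=\{k\}$ and $t=L/4$, we get $\sigma_k^2\le32/L$. We may replace $X$ by $X/A$ and $L$ by $AL$, with $A$ large depending on $K$. It is therefore enough to find absolute constants $\alpha>0$ and $L_0$ such that $\pi(C)\le e^{-\alpha L}$ whenever
$$L\ge L_0,\quad|X_k|\le1,\quad\sigma_k^2\le1/L,\quad V\le e^{\alpha L}\quad\text{and}\quad\mathrm R(1,1/L)\text{ holds}. \tag{4.1}$$
We assume (4.1) in Sections 4 and 5. The constant $\alpha$ is chosen at the end, so small that fixed powers of $e^{\alpha L}$ are absorbed by the finitely many bounds of the form $e^{-cL}$ below. Then $L_0$ is taken large.

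Two laws are called *close* if they can be coupled with $\|\cdot\|$-distance at most $C$, outside an event of probability $e^{-cL}$. Couplings depending on a parameter are chosen measurably (Villani (2009), Corollary 5.22, for the cost $\min(1,(\|x-x'\|-C)_+)$). Under $\mathbb P_\theta$, the $X_k$ are independent, with laws tilted by $e^{\theta x}$.

### 4.1 Two preliminary lemmas

For weights $u=(u_k)_{k\in J}$, let $|u|_\sigma^2=\sum\sigma_k^2u_k^2$ and $\sigma^2u=(\sigma_k^2u_k)$. The norm dual to $\|\cdot\|$ is $\|u\|_*=\sum_{k\in J}|u_k-u_{k+1}|$, where $u$ vanishes to the right of $J$.

**Lemma 4.1.** *Let $s\ge1/L$, $\lambda=\sqrt{L/s}$, and let $I$ be an interval with $V_I\le2s$. Let $I^-$ and $I^+$ be its light and heavy indices at level $\lambda$, and $T=\sum_{I^+}|X_k|$. Then, for complex $|z|\le c\lambda$ and real $|\theta|\le c\lambda$,*
$$\sum_{I^-}H_k\le C\lambda,\qquad|g_{I^-}(z)|\le C|z|^3/\lambda^2, \tag{4.2}$$
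$$V_{I^+}\le C\min(1,1/\lambda),\qquad\mathbb E_\theta e^{\lambda T/2}\le\mathbb Ee^{\lambda T}\le e^{C\lambda},\qquad\mathbb E_\theta T^2\le C, \tag{4.3}$$
$$|g_I'(\theta)|\le C,\qquad|g_I''(\theta)|\le C(1+1/\lambda). \tag{4.4}$$
*Moreover, for any interval $J$ and any $\theta,u$ with $|\theta|+\max|u_k|\le cL$ and $V_J\theta^2+|u|_\sigma^2\le L$,*
$$\Big|\sum_{k\in J}\big(g_k(\theta+u_k)-g_k(\theta)\big)\Big|\le C\|u\|_*. \tag{4.5}$$

**Proof.** By (2.1), $|g_I(\pm\lambda)|+f_I(\lambda)\le3\lambda$. So $\sum_I\eta_k\le C\lambda$ by Lemma 3.1(a). Lemma 3.1(c) then shows that $I^+$ is empty unless $\lambda\ge c$, and it gives (4.3) and $|g_{I^+}(\lambda)|\le C\lambda$. Consequently $|g_{I^-}(\lambda)|\le C\lambda$. Lemma 3.1(b) yields $|\sum_{I^-}\mathbb EX_k^3|\le C/\lambda^2$, and then (4.2). The bounds (4.4) follow from Cauchy's estimates for $I^-$ and from (4.3) for $I^+$.

If $|t|\le cL$ and $V_It^2\le2L$, we can cut $I$ into at most $C$ intervals to which (4.4) applies, so $|g_I'(t)|\le C$. The sum in (4.5) is equal to
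$$\int_0^\infty\big(g'_{\{u>w\}}(\theta+w)-g'_{\{u<-w\}}(\theta-w)\big)\,dw.$$
Each maximal interval of these level sets contributes at most $C$. The number of such intervals has integral $\|u\|_*$ at most. □

The second lemma converts a bound on a density into a coupling.

**Lemma 4.2.** *Let $\nu$ be the standard normal law on a Euclidean space. Consider a norm whose dual norm $N$ satisfies $r|x|\le N(x)\le\bar r|x|$, and a seminorm $N_0\le N$. Let*
$$a\ge\max\Big(4\int N_0\,d\nu,\ \bar r^2/r\Big),\qquad\psi=K\big(r+(N_0-a)_+\big),\qquad1\le K\le cr/\bar r^2.$$
*If a law $\mu$ satisfies $e^{-\psi}\nu\le\mu\le e^\psi\nu$ on a set $G$, then $\mu$ and $\nu$ can be coupled within distance $CK$ for this norm, outside an event of probability $\mu(G^c)+\nu(G^c)$.*

**Proof.** Integrals are with respect to $\nu$. Let $m=\int N_0$ and $w(x)=\mathbb E\nabla N_0(x+\zeta)$, where $\zeta$ has law $\nu$. Then $\langle w(x),y\rangle\le N_0(y)$, $\langle w(x),x\rangle\ge N_0(x)-m$ and $\operatorname{div}w(x)=\mathbb E\langle\nabla N_0(x+\zeta),\zeta\rangle\le m$. Integration by parts gives
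$$\int FN_0\le\int N(\nabla F)+2m\int F$$
for locally Lipschitz $F\ge0$ such that $F$ and $\nabla F$ grow at most exponentially. Apply this to $F\min(1,(N_0/a-1)_+)$. The two conditions on $a$ give $\int F(N_0-a)_+\le2\int(N(\nabla F)+rF)$. If $\nu(F=0)\ge1/2$, the Gaussian Cheeger inequality gives $r\int F\le C\int N(\nabla F)$. For such $F$, therefore,
$$\int\psi F\le C_1K\int N(\nabla F). \tag{4.6}$$

Let $R=4C_1K+1$, and let $A$ be a set with $\nu(A^R)\le1/2$. Let $d$ be the distance to $A$, and $\chi$ a smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0\le t\le1$, set
$$F_t=\chi(d-4C_1Kt)e^{(1-2t)\psi},\qquad Q_t=|\chi'(d-4C_1Kt)|e^{(1-2t)\psi}.$$
Then $N(\nabla F_t)\le Q_t+(\bar r^2/r)\psi F_t$. By (4.6) and the condition on $K$, $\int\psi F_t\le2C_1K\int Q_t$. Since $\partial_tF_t=4C_1KQ_t-2\psi F_t$, the integral $\int F_t$ is nondecreasing. Thus
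$$\int_Ae^\psi\le\int_{A^R}e^{-\psi}. \tag{4.7}$$

Now let $A$ be any closed set. If $\nu(A^R)\le1/2$, then (4.7) gives $\mu(A)\le\nu(A^R)+\mu(G^c)$. Otherwise (4.7) applies to the complement $B$ of $A^{3R}$, and $\nu(B)\le\mu(B^R)+\nu(G^c)\le1-\mu(A)+\nu(G^c)$. We conclude by Strassen's theorem. □

### 4.2 Coupling on a short interval

Set $\kappa=L^{1/100}$, and let $U$ have law $N(0,\kappa)$ and be independent of the other variables.

**Proposition 4.3.** *Let $\kappa/2\le V_J\le2\kappa$ and $|y|\le c\sqrt{L\kappa}$. The law of $X|_J$ given $S_J+U=y$ is close to the law of $Y|_J$ given $\sum_JY_k+U=y$.*

**Proof.** All vectors are indexed by $J$. Let $\lambda=\sqrt{L/\kappa}$, $\theta=y/(V_J+\kappa)$ and $Z_k=X_k-\sigma_k^2\theta$. Let $\mu$ be the law of $Z$ under $\mathbb P_\theta$, and $\nu$ the law of $Y$. Steps 1 to 4 show that $\mu$ and $\nu$ are close. By (4.5), $\Lambda(u)=\log\mathbb E_\theta e^{\langle u,Z\rangle}$ satisfies
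$$\big|\Lambda(u)-|u|_\sigma^2/2\big|\le C_0\|u\|_*\quad\text{if }|u|_\sigma^2\le L/2\text{ and }\max|u_k|\le cL. \tag{4.8}$$

*Step 1: a coupling with a larger exceptional event.* For an absolute constant $r$ and all closed $A$,
$$\mu(A)\le\nu(A^r)+\exp(-\kappa^7). \tag{4.9}$$
Indeed, by (4.3), the heavy indices contribute at most $C$ to all the partial sums of $Z$, except with probability $e^{-\lambda}$. Let $p=\kappa^7$. Since $|x|^pe^{|x|/2}\le(Cp)^ph(x)$, (4.2) gives $\sum_{J^-}\mathbb E_\theta|X_k|^p\le C\lambda(Cp/\lambda)^p$. By (1.4), the centered light variables can be coupled with Gaussian variables within distance $1$, except with probability $C\lambda(Cp^2/\lambda)^p\le e^{-2p}$.

On each initial segment $I$ of $J$, the sum $\sum_{I^-}Z_k$ has mean $g'_{I^-}(\theta)=O(1)$ and variance $V_I+O(1/\lambda)$. Read the two Gaussian walks off one Brownian motion. Its oscillation over time lags $C/\lambda$ in $[0,3\kappa]$ exceeds $1$ with probability at most $C\kappa\lambda e^{-c\lambda}$. This proves (4.9).

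*Step 2: upper large deviations.* Let $\rho(x)=\min\{|w|_\sigma:\|x-\sigma^2w\|\le r\}$. If $r$ is large enough,
$$\mu(\rho\ge a)\le\exp(\kappa^2-a^2/2)+e^{-L/2}\quad\text{for }0<a\le c\sqrt L. \tag{4.10}$$
Cut $J$ into at most $L^2$ intervals of variance at most $2/L$, called cells. Use Doob's inequality for the exponential martingale, and (4.8) with weights $\pm cL$ on initial segments of a cell. Outside an event of probability $e^{-L/2}$, the norm of $Z$ on every cell is then at most $C$.

Suppose that this holds and that $\rho(Z)>a$. The vector of the sums of $Z$ over the cells is at distance more than $C_0+2$ from that of $\sigma^2w$, for every $w$ which is constant on cells and has $|w|_\sigma\le a$. By separation, some $u\ne0$, constant on cells, satisfies $\langle u,Z\rangle>a|u|_\sigma+(C_0+2)\|u\|_*$. Normalize it so that $\max(|u|_\sigma^2,\|u\|_*)=a^2$. Then
$$Q(u):=\langle u,Z\rangle-|u|_\sigma^2/2-(C_0+1)\|u\|_*\ge a^2/2.$$

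Let $q=3\log L$ and $u'_k=q\lfloor u_k/q+\omega\rfloor$, where $\omega$ is uniform on $[0,1)$. On average over $\omega$, this rounding preserves $u$ and $\|u\|_*$, and increases $|u|_\sigma^2$ by at most $2q^2\kappa$. So $Q(u')\ge a^2/2-q^2\kappa$ for some $u'$ which is constant on cells, takes values in $q\mathbb Z$, and lies in the range of (4.8).

For each fixed $u'$, this event has probability at most $\exp(q^2\kappa-a^2/2-\|u'\|_*)$. Since
$$\sum_{u'}e^{-\|u'\|_*}\le\Big(\sum_{j\in\mathbb Z}e^{-q|j|}\Big)^{L^2}\le2,$$
we get (4.10) for the event $\rho>a$, and hence for $\rho\ge a$. The same proof applies to $\nu$.

*Step 3: lower large deviations.* If $r$ is large enough,
$$\mu\big(\|x-\sigma^2w\|\le r\big)\ge\exp\big(-\kappa^2-|w|_\sigma^2/2\big)\quad\text{for }|w|_\sigma\le c\sqrt L. \tag{4.11}$$
For $\nu$ this follows from the Cameron–Martin formula and $\nu(\|x\|\le1)\ge e^{-C\kappa}$.

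For $\mu$, let $r_1\ge C_0+1$, and let $u$ maximize $F(u)=\langle u,\sigma^2w\rangle-\Lambda(u)-r_1\|u\|_*$ over the range of (4.8). From $F(u)\ge0$ we get $|u|_\sigma\le2|w|_\sigma$ and $\|u\|_*\le|w|_\sigma^2$. So $u$ is an interior point, and $m=\nabla\Lambda(u)$ satisfies
$$\|m-\sigma^2w\|\le r_1,\qquad\langle u,m\rangle-\Lambda(u)=F(u)\le|w|_\sigma^2/2-(r_1-C_0)\|u\|_*.$$
Tilt $\mu$ by $e^{\langle u,x\rangle}$. The variables $Z_k-m_k$ become centered and remain independent. They are bounded by $2$ and have variances at most $1$. As $\cosh x\ge1+x^2/2$, their total variance $W$ satisfies
$$W/2\le\Lambda(u+\mathbf 1)+\Lambda(u-\mathbf 1)-2\Lambda(u)\le C(\kappa+\|u\|_*).$$

Such a walk stays in $[-C,C]$ with probability at least $e^{-C(1+W)}$. To see this, cut it into pieces of variance between $1$ and $2$, and a smaller remainder. The sum of a piece has bounded fourth moment, so it takes each sign with probability at least $c$. By Kolmogorov's inequality, with probability at least $c/2$ it points towards $0$ while the piece has norm at most $C$. Kolmogorov's inequality also handles the remainder.

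Undoing the tilt, we obtain
$$\mu(\|x-m\|\le C)\ge\exp\big(-F(u)-C\kappa-C\|u\|_*\big),$$
with constants independent of $r_1$. Taking $r_1$ large gives (4.11).

*Step 4: closeness.* Fix $r\ge1$ such that Steps 1 to 3 hold. Call a Borel set $A$ *remote* if $a=\inf_A\rho\ge\kappa^3$. For such a set,
$$\mu(A)\le\nu(A^{3r})+e^{-cL}\quad\text{and}\quad\nu(A)\le\mu(A^{3r})+e^{-cL}. \tag{4.12}$$
If $a>c\sqrt L$, this follows from (4.10). Otherwise we use $\|\sigma^2w\|\le\sqrt{2\kappa}\,|w|_\sigma$. Shrinking a nearly optimal $w$, we find $x\in A$ and $w$ with $\|x-\sigma^2w\|\le r+1$ and $|w|_\sigma\le a-1/(2\sqrt\kappa)$. By (4.11), both laws give $A^{3r}$ a mass at least $\exp(\kappa^2-a^2/2)$. Then (4.10) proves (4.12).

If $A$ is not remote, (4.11) gives $\nu(A^{2r})\ge\exp(-\kappa^6)$.

Let now $A$ be closed, and let $B$ be the complement of $A^{5r}$. If $A$ or $B$ is remote, (4.12) gives $\mu(A)\le\nu(A^{5r})+e^{-cL}$. If neither is, then $A^{2r}$ and its complement both have $\nu$-measure at least $\exp(-\kappa^6)$. By the Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1974)),
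$$\nu(A^{5r})-\nu(A^{2r})\ge c\kappa^{-1/2}\exp(-\kappa^6)\ge\exp(-\kappa^7).$$
Now (4.9) gives $\mu(A)\le\nu(A^{5r})$. So $\mu$ and $\nu$ are close.

*Step 5: conditioning.* After subtracting $(\sigma_k^2\theta)$, the two conditional laws in the statement are $\mu$ and $\nu$ reweighted by $\omega(x)=\exp(-(\sum x_k)^2/2\kappa)$. The second one, $\nu_0$, is a centered Gaussian law with smaller covariance than $\nu$, and it does not depend on $y$.

In the coupling of Step 4, replace $Z$ by $Y$ on the exceptional event. Since $\mathbb E\omega(Y)\ge1/2$, this changes the reweighted law of $Z$ by at most $e^{-cL}$. Now $\|Z-Y\|\le C$ surely, and $|\mathbb E\omega(Z)-\mathbb E\omega(Y)|\le C/\sqrt\kappa$.

Reweight the joint law by $\omega(Z)$. The new law of $Y$ has density $\exp(O((1+|x_1|)/\sqrt\kappa))$ with respect to $\nu_0$, where $x_1$ is the sum of the coordinates, standardized under $\nu_0$. Apply Lemma 4.2, in standard coordinates for $\nu_0$, with
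$$r=\bar r=(2\kappa)^{-1/2},\qquad N_0=r|x_1|,\qquad a=4r.$$
The corresponding norm $\sqrt{2\kappa}\,|x|$ dominates $\|\cdot\|$. So the new law of $Y$ can be coupled with $\nu_0$ within distance $C$. □

## 5 Upper bound on π: long intervals

Appending symmetric two-valued steps of size at most $1/L$ preserves $\mathrm R(1,1/L)$. So we may assume that $V/\kappa$ is a power of two and that $e^{\alpha L}\le V\le2e^{\alpha L}$.

For $s=\kappa,2\kappa,4\kappa,\dots,V$, the *dyadic intervals of scale $s$* are the sets $\{k:(j-1)s<V_{[1,k]}\le js\}$. Their variances differ from $s$ by at most $1/L$. Those of scale $\kappa$ are called *blocks*. We replace the block sums by variables with densities, couple these with Gaussian variables, and then return to the original walk. Let $\varphi_v$ be the density of $N(0,v)$.

### 5.1 Smooth block sums

**Lemma 5.1.** *There are independent variables $\xi_I$, indexed by the blocks, such that the laws of $\xi_I+U$ and $S_I+U$ are within $e^{-cL}$ in total variation, and such that the following holds for an absolute $\beta>0$. For dyadic $J$, the sum $\xi_J=\sum_{I\subset J}\xi_I$ has a density $p_J\le L$ and, for $y=z\sqrt{V_J}$ with $z^2\le\beta L$,*
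$$\log\frac{p_J(y)}{\varphi_{V_J}(y)}=g_J\Big(\frac y{V_J}\Big)+O\Big(\frac1{V_J}+\frac{1+|z|}{L\sqrt{V_J}}\Big). \tag{5.1}$$
*For fixed $\epsilon>0$, if $\alpha$ is small and $L$ is large enough,*
$$\mathbb P(\xi_J^2>\epsilon LV_J)\le e^{-c(\epsilon)L}. \tag{5.2}$$

**Proof.** Let $J$ have scale $s$. Set $\lambda=\sqrt{L/s}$, $M_J(z)=\mathbb Ee^{zS_J}$ and $T_s=c\sqrt{L/s}$, for a small fixed $c$. Define
$$q_J(y)=\frac1{2\pi}\int_{-T_\kappa}^{T_\kappa}M_J(it)e^{-ity}\,dt.$$
By (4.2) and (4.3),
$$|M_J(\theta+it)|\le\exp\big(V_J(\theta^2-t^2)/2+C\sqrt L\big)\quad\text{for }|\theta|,|t|\le T_s. \tag{5.3}$$
If $T_s\le|t|\le T_\kappa$, apply (5.3) to a dyadic subinterval of scale $s'$ with $T_{s'}/\sqrt2\le|t|\le T_{s'}$. This gives $|M_J(it)|\le e^{-cL}$. We now shift the contour. For $|\theta|\le T_s/2$ and $\theta y\ge0$,
$$q_J(y)=\frac1{2\pi}\int_{-T_s}^{T_s}M_J(\theta+it)e^{-(\theta+it)y}\,dt+O(e^{-cL}). \tag{5.4}$$
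Taking $|\theta|$ to be a small multiple of $\lambda$, we get
$$|q_J(y)|\le e^{-c(\epsilon)L}\quad\text{for }y^2\ge\epsilon LV_J. \tag{5.5}$$

For $z^2\le cL$, take $\theta=y/V_J$. The main term of (5.4) is then $\varphi_{V_J}(y)\,\mathbb E(e^{g_J(\theta+i\zeta)}\mathbf 1_{|\zeta|\le T_s})$, where $\zeta$ has law $N(0,1/V_J)$ and $e^{g_J(z)}$ stands for $M_J(z)e^{-V_Jz^2/2}$. The light factor of $e^{g_J(\theta+it)-g_J(\theta)}$ is controlled by (4.2). The heavy factor equals $e^{V_{J^+}t^2/2}\,\mathbb E_\theta\exp(it(S_{J^+}-\theta V_{J^+}))$ and is controlled by (4.3). Expanding both, we get, for $|t|\le T_s$,
$$e^{g_J(\theta+it)-g_J(\theta)}=1+itg_J'(\theta)+O\Big(t^2e^{C|t|}\Big(1+\frac{|\theta|+|t|}{\lambda^2}\Big)\Big).$$
The linear term integrates to zero. Since $|g_J(\theta)|\le C\sqrt L$, the additive errors are negligible for $z^2\le cL$. This proves (5.1) with $q_J$ in place of $p_J$.

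For a block $I$, let $\tilde p_I\ge0$ be the restriction of $q_I$ to this range. Integration by parts gives $|q_I(y)|\le L/|y|$. Together with (5.5), this yields $\|\tilde p_I-q_I\|_2\le e^{-cL}$. Also $\kappa T_\kappa^2=c^2L$. Therefore $\tilde p_I*\varphi_\kappa$ and the density of $S_I+U$ differ uniformly by at most $e^{-cL}$. Both have mass at most $e^{-cL}$ outside $[-L,L]$, by Bernstein's inequality for the latter. Hence their $L^1$ distance is at most $e^{-cL}$, and $\int\tilde p_I=1+O(e^{-cL})$. We let $p_I=\tilde p_I/\int\tilde p_I$, so that $p_I\le L$.

The Fourier transforms of $p_J$ and $q_J$ are the products of those of the blocks, and all the factors have modulus at most $1$. Telescoping the products and using the Cauchy–Schwarz inequality, we get $\|p_J-q_J\|_\infty\le e^{-cL}$. For a single block this is immediate. This gives (5.1) for small $\beta$. Finally $|\xi_J|\le LV$, so (5.5) gives (5.2). □

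### 5.2 Coupling of the smooth sums

**Proposition 5.2.** *The vector $(\xi_I)$, indexed by the blocks, is close to a vector $(\zeta_I)$ of independent $N(0,V_I)$ variables.*

**Proof.** Let $M$ be a power of two between $\kappa^{1/20}$ and $2\kappa^{1/20}$. Let $s_*$ be the first of the scales $\kappa M^j$ which exceeds $L^2$. The number of these scales below $s_*$ is bounded by an absolute constant. We construct the sums from the largest scale downwards, and write $z_J=\xi_J/\sqrt{V_J}$. We may take $\beta$ as small as Lemma 4.1 requires.

Suppose that $J$ is the union of dyadic intervals $J_i$ of equal scale, with variances $V_i$. Write
$$\theta=\xi_J/V_J,\qquad\xi_{J_i}=V_i(\theta+u_i),\qquad x_i=\sqrt{V_i}\,u_i.$$
The vector $x$ lies in the hyperplane $\sum\sqrt{V_i}\,x_i=0$. For Gaussian variables it is independent of $\theta$ and has the standard normal law $\nu$ on this hyperplane. Let $\mu$ be its law given $\xi_J$. Coupling $\mu$ with $\nu$ extends the coupling from $J$ to the $J_i$. The error at a new point is a convex combination of the errors at the ends of $J$, plus the error coming from $x$.

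On the set $G=\{z_J^2+|x|^2\le\beta L\}$, (5.1) shows that $\log(d\mu/d\nu)$ is equal to
$$\sum_i\big(g_{J_i}(\theta+u_i)-g_{J_i}(\theta)\big), \tag{5.6}$$
up to the sum of the remainders in (5.1).

*From scale $V$ to scale $s_*$.* Here we use the dyadic scheme of Komlós, Major and Tusnády. Each $J$ is split in two, so that $x$ is a real variable. All the indices are light, and (4.2) gives $|g_{J_i}'(t)|\le CV_Jt^2/L$. With $e_J=1/(L\sqrt{V_J})$,
$$|\log(d\mu/d\nu)|\le Ce_J(1+|x|)(1+z_J^2+x^2)\le1\quad\text{on }G.$$
Let $\epsilon$ be a small constant, and assume that $z_J^2\le\epsilon L$. By (5.1) and (5.2),
$$\mu(G^c)\le L\,\mathbb P(z_{J_1}^2>\beta L/10)/p_J(\xi_J)\le e^{-cL},$$
where $c$ does not depend on $\epsilon$. Integrating over the tails, we see that the distribution functions of $\mu$ and $\nu$ differ by at most $Ce_J(1+z_J^2+x^2)\varphi_1(x)$ for $x^2\le2\epsilon L$. So the quantile coupling with a standard normal variable $N_J$ satisfies
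$$|x-N_J|\le Ce_J(1+z_J^2+N_J^2)\le1\quad\text{if }z_J^2,N_J^2\le\epsilon L. \tag{5.7}$$
The total sum is coupled in the same way, with error at most $C$.

Outside an event of probability $e^{-cL}$, the conditions in (5.7) hold for all $J$. Moreover $\sum N_J^2\le CL$ along every branch of the tree, since there are at most $V$ branches and their length is at most $L$. As $|z_{J_i}|\le\frac34|z_J|+|N_J|+1$, we also have $\sum z_J^2\le CL$ along every branch. The error at scale $s_*$ is therefore at most
$$C+C\sum\sqrt{V_J}\,e_J(1+z_J^2+N_J^2)\le C.$$

*From scale $Ms$ to scale $s\ge\kappa$.* It is enough to show that each such step adds at most $C$ to the error. The relevant norm on the hyperplane is $\max_j|\sum_{i\le j}\sqrt{V_i}\,x_i|$. Its dual norm is $N(x)=\sum_{i<M}|u_i-u_{i+1}|$, and $\|u\|_*\le2N(x)$ because $\sum V_iu_i=0$. In Lemma 4.2 we may take
$$N_0=N,\qquad r=(2Ms)^{-1/2},\qquad\bar r=3\sqrt{M/s},\qquad a=M^2/\sqrt s.$$
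Note that $\bar r^2/r$ tends to $0$ as $L$ grows. The remainders from (5.1) add up to $O(M/\sqrt{s\kappa})=O(r)$.

Assume that $z_J^2\le\beta L/2$. Write (5.6) as $\langle b,x\rangle+\Psi(x)$, where $b$ lies in the hyperplane and $\langle b,x\rangle=\sum u_ig_{J_i}'(\theta)$. By (4.4) for the initial segments of $J$, $|\langle b,x\rangle|\le CN(x)$. So $b$ has norm at most $C$, $|b|\le C\bar r$ and $N(b)\le C\bar r^2$. By (4.5), and by Taylor's formula with (4.4),
$$|\Psi(x)|\le C\min\big(N(x),|x|^2/\sqrt{s\kappa}\big)\quad\text{on }G.$$

On $G-b$, the translate of $\mu$ by $-b$ has log-density $\Psi(x+b)+O(r)$ with respect to $\nu$. If $N(x)\le2a$, then $|x|\le3M^{5/2}$ and $|\Psi(x+b)|\le CM^5/\sqrt{s\kappa}\le r$. If $N(x)>2a$, then $|\Psi(x+b)|\le C(N(x)-a)+r$. So Lemma 4.2 applies with an absolute $K$. It couples $\mu$ and $\nu$ within distance $C$, except with probability $\mu(G^c)+e^{-cL}$.

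The mean of $\mu(G^c)$ is $\mathbb P(\sum_iz_{J_i}^2>\beta L)$. Where all the $z_{J_i}^2$ are at most $\beta L$, their joint density is at most $\exp(CM\sqrt L)=e^{o(L)}$ times the normal one. With (5.2), this shows that the mean is at most $e^{-cL}$. A union bound over the intervals $J$ ends the proof. □

### 5.3 Proof of Proposition 2.4

Proposition 4.3 and Lemma 5.1 both involve a noise $U$ of large variance. We pass the noise from one block to the next, so that it cancels from the final error.

Let $I_1,\dots,I_m$ be the blocks, with variances $V_i$. Let $(\xi_i)$ and $(\zeta_i)$ be coupled as in Proposition 5.2, and let $U_0=U_0'$ be an independent $N(0,\kappa)$ variable. At step $i$, set
$$y_i=U_{i-1}+\xi_i,\qquad y_i'=U_{i-1}'+\zeta_i.$$
Using fresh randomness, draw $X|_{I_i}$ from its law given $S_{I_i}+U=y_i$, and $Y|_{I_i}$ from its law given $\sum_{I_i}Y_k+U=y_i'$. The latter law depends on $y_i'$ only through a translation. So, if $|y_i|\le c\sqrt{L\kappa}$, Proposition 4.3 allows us to draw them jointly in such a way that
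$$\Big\|\Big(X_k-Y_k-\sigma_k^2\frac{y_i-y_i'}{V_i+\kappa}\Big)_k\Big\|_{I_i}\le C, \tag{5.8}$$
except with probability $e^{-cL}$. For other $y_i$ we draw them independently. Then set $U_i=y_i-S_{I_i}$ and $U_i'=y_i'-\sum_{I_i}Y_k$.

On the Gaussian side, step $i$ replaces the independent pair $(U_{i-1}',\zeta_i)$ by an independent pair $(Y|_{I_i},U_i')$ with the correct laws. So $Y$ has the required law. On the other side the same holds up to $e^{-cL}$ in total variation, by Lemma 5.1. By induction, the law of
$$(X|_{I_1},\dots,X|_{I_i},U_i,\xi_{i+1},\dots,\xi_m)$$
is within $ie^{-cL}$ of the intended product law. In particular, by (5.2), all the bounds (5.8) hold outside an event of probability $e^{-cL}$.

Let $E_i=\sum_{j\le i}(\xi_j-\zeta_j)$, and let $D_i$ be the partial sum of $X-Y$ at the end of $I_i$. Then $U_i-U_i'=E_i-D_i$, whence $y_i-y_i'=E_i-D_{i-1}$. By (5.8), each partial sum of $X-Y$ ending in $I_i$ has the form
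$$(1-a)D_{i-1}+aE_i+O(1),$$
with $0\le a\le1$, and $a=V_i/(V_i+\kappa)\ge1/3$ at the end of the block. By induction, $\|X-Y\|\le\max_i|E_i|+C\le C$ outside an event of probability $e^{-cL}$.

Finally we correct the law of $X$ on an event of probability $e^{-cL}$. This proves Proposition 2.4 and completes the proof of Theorem 2.1. □

## 6 Two examples

Both examples satisfy (2.5). We compute the order of the error $\Delta$ defined in (2.6).

**Rademacher sums.** Let $X_k=c_k\varepsilon_k$, with $c_1\ge\dots\ge c_n>0$. Then
$$\Delta\asymp\max_kc_k\log(1+k). \tag{6.1}$$
The upper bound follows from (2.7). Conversely, let $\delta\ge c_1$, and fix $k$ and $t=1/c_k$. For $J\subset[1,k]$ we have $f_J(t)\ge V_Jt^2/16$ and $V_Jt^2\ge|J|$. Hence $\tau_J(\delta)>c_k/32$ if $J$ has $j=\lfloor32\delta/c_k\rfloor+1$ elements. Thus $\Sigma(\delta)\ge\lfloor k/j\rfloor e^{-j}$, and $\Sigma(\delta)\le1/2$ forces $\delta\ge cc_k\log(1+k)$.

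**Rio's array.** Let $m\ge24$ and $v=1/(m+1)$. As in Section 5 of Rio (2015), consider a group made of one weight equal to $1$ followed by $m^3$ weights equal to $1/m$. Let all the underlying variables have the law $\mu_v$, so that the group has variance $1$. We concatenate $N$ such groups. Then, uniformly in $m$ and $N$,
$$\Delta\asymp1+\frac{\log N}{(\log m)^2}\asymp1+\gamma(v)\log N. \tag{6.2}$$

For the upper bound, let $|t|\le m$. By Remark 2.3, the small weights contribute at most $CV_I|t|^3/m$ to the left side of (2.1). A large weight contributes at most $2|t|$. It also contributes at most $C|t|^3/(\log m)^2$, by (1.5) and the elementary bounds $g_k(t)\ge-Cv|t|^3$, $g_k(-|t|)\le0$ and $f_k(t)\le v|t|^3$. An interval $I$ contains at most $1+V_I$ large weights. So $\mathrm R(2,\tau)$ holds with $\tau=C/(\log m)^2$, and Proposition 2.4 applies with $\delta=2+\tau(1+\log N)$.

For the lower bound, take $t=3\log(m+1)$. Then $g_k(t)\ge t/4$ for a large weight. For a small weight $g_k(t)\ge0$, since $\ell_v'''\ge0$ on $[0,1]$. If $J$ consists of $j=\lceil8\delta\rceil$ groups, (2.1) forces $\tau_J(\delta)\ge1/(8t^2)$. Thus $\Sigma(\delta)\ge\lfloor N/j\rfloor\exp(-8t^2\delta)$, which gives (6.2).

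The table compares the orders obtained when $\log N\ge(\log m)^2$. For its third line, note that the Laplace transform of any sum containing a large weight vanishes at $(|\log v|+i\pi)/(1+v)$.

| Method | Order of the error |
|---|---|
| Inequality (1.3) | $\log N$ |
| Inequality (1.4), with the best $p$ | $\log N$ |
| Bounds $\tau\log N$ requiring analyticity for $\lvert z\rvert<1/\tau$ | at least $\log N/\log m$ |
| Theorem 2.1 (exact order) | $\log N/(\log m)^2$ |

When $\log N$ is of order $(\log m)^2$, the optimal error stays bounded, while the first three bounds tend to infinity.
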